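# The set of controllability times for the continuity equation with a localized vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all times at which a crowd of non-interacting agents can be approximately steered from one compactly supported density to another. The control perturbs the velocity in a fixed bounded connected open set, which all agents cross. Duprez, Morancey and Rossi described these times beyond the last entrance time. We show how far their description can be extended.

For a Lipschitz control region, controllability is monotone in time from twice the first accumulation point of the set onwards. The factor two is optimal: for a rotation controlled on a disc, every closed set with least element $\tau>0$ that meets $[2\tau,\infty)$ in a half-line occurs. In particular, the set can be a Cantor set followed by a half-line, even for smooth densities. For irregular control regions, the sets that occur are exactly the closed subsets of $(0,\infty)$ containing a half-line.

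## 1 Introduction and main results

A large crowd is often described by a density solving a transport equation, and an external action on it is often confined to a fixed area. The first question about such a model is which configurations can be reached. The second is when they can be reached. For non-interacting agents, these questions were studied by Duprez, Morancey and Rossi in [4] and [5].

A minimal time answers the second question only if a target that is reachable at one time remains reachable later. This need not be the case, since agents outside the control region cannot be made to wait. The present article is about the whole set of controllability times.

Let $v:\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz, with flow $\Phi_t$. Let $\omega$ be a bounded connected open set. We consider
$$\partial_t\mu+\nabla\cdot((v+u)\mu)=0,\qquad \mu(0)=\mu^0. \tag{1}$$
A control $u(x,t)$ is *admissible* if it is bounded, measurable in $t$, uniformly Lipschitz in $x$, and zero for $x\notin\omega$. The initial datum $\mu^0$ and the target $\mu^1$ are absolutely continuous probability measures with compact support. As in [4, 5], they are subject to the following condition.

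**Condition 1** (Geometric condition). The forward orbit of each point of $\operatorname{supp}\mu^0$ and the backward orbit of each point of $\operatorname{supp}\mu^1$ meet $\omega$.

Our object is the set
$$\mathcal T:=\{T>0:\ \mu^1\text{ is a weak limit of states }\mu(T)\text{ given by admissible controls}\}.$$
To recall what is known about it, define the entrance times
$$t^0(x):=\inf\{t\ge0:\Phi_t(x)\in\omega\},\qquad t^1(x):=\inf\{t\ge0:\Phi_{-t}(x)\in\omega\},$$
and their distribution functions
$$F(t):=\mu^0(\{t^0\le t\}),\qquad B(t):=\mu^1(\{t^1\le t\}).$$
With $F^{-1},B^{-1}$ the generalized inverses, set
$$S^*:=\max_{l=0,1}\ \sup_{\operatorname{supp}\mu^l}t^l,\qquad S:=\sup_{m\in[0,1]}\{F^{-1}(m)+B^{-1}(1-m)\}.$$
The next hypothesis also comes from [5]. We assume it only where we say so.

**Condition 2** (Negligible boundaries). For each $t>0$, the boundary of $\omega^t:=\bigcup_{0<s<t}\Phi_s(\omega)$ has zero Lebesgue measure.

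Boarotto, Caravenna, Rossi and Vittone proved that it holds for every Lipschitz domain $\omega$ [2, Corollaries 14 and 17].

Under Condition 2 and a further connectedness assumption on $\omega$, it is shown in [5, Theorem 1.4] that, *among times $T>S^*$*, the threshold for controllability is $S$. Much less is known for $T\le S^*$. For finitely many agents, only finitely many such times allow controllability [5, Theorems 1.2 and 1.3]. For densities, [5] gives two examples: in one no time below $S^*$ belongs to $\mathcal T$, and in the other all do. We know of no later result on this range.

### 1.1 Controllability times for regular control regions

The set $\mathcal T$ always contains a half-line. Let $\alpha\ge0$ be its least accumulation point, and define the first and second controllability times by
$$\tau_1:=\inf\mathcal T,\qquad \tau_2:=\inf\{T\in\mathcal T:T>\tau_1\}.$$
Then $\tau_1\le\tau_2\le\alpha$. Our first result gives constraints on $\mathcal T$ that involve only $\mathcal T$ itself. They hold however large $S^*$ is.

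**Theorem 1.1** (Rigidity of the set of times). *Assume Conditions 1 and 2. Then:*

*(i) $\mathcal T$ is closed in $(0,\infty)$ and contains a half-line.*

*(ii) If $a,b,c\in\mathcal T$ satisfy $a<b$ and $c\ge a+\tau_2$, then $c+b-a\in\mathcal T$.*

*(iii) If $c\in\mathcal T$ and $c\ge\alpha+\tau_2$, then $[c,\infty)\subset\mathcal T$. In particular, $\mathcal T\cap[2\alpha,\infty)$ is a half-line.*

Below $\alpha$, the set $\mathcal T$ is finite or is an increasing sequence. Thus it can be complicated only in $[\alpha,2\alpha]$. Our second result shows that there it can be as complicated as any closed set.

Let $D\subset\mathbb R^2$ be the open unit disc centered at $(1/2,0)$. For $\Lambda>0$, let $v_\Lambda$ be a smooth compactly supported field that equals the rotation $\frac{2\pi}{\Lambda}(-x_2,x_1)$ for $|x|<2$.

**Theorem 1.2** (Prescribed sets of times). *Let $K\subset\mathbb R$ be a closed set with least element $\tau>0$, such that $K\cap[2\tau,\infty)=[\sigma,\infty)$ for some $\sigma\ge2\tau$.*

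*(i) There are $\Lambda>0$ and measures $\mu^0,\mu^1$ with bounded densities, satisfying Condition 1 for $\omega=D$ and $v=v_\Lambda$, such that $\mathcal T=K$.*

*(ii) If $K\cap[\tau,2\tau)$ is compact, the densities can be taken of class $C^\infty$.*

For example, if $\mathcal C$ is the triadic Cantor set, there are smooth densities with
$$\mathcal T=(1+\tfrac12\mathcal C)\cup[100,\infty).$$
So the finiteness statement of [5] has no analogue for densities, even for the number of connected components of $\mathcal T$. The sets $[\tau,c]\cup[3\tau,\infty)$, with $c<2\tau$, show that the delay $\tau_2$ in Theorem 1.1 cannot be multiplied by any constant smaller than one.

Together, the two theorems classify the sets whose first time is not isolated.

**Corollary 1.** *Let $K\subset(0,\infty)$ be a set whose infimum $\tau>0$ is an accumulation point of $K$. Then $K=\mathcal T$ for some data satisfying Conditions 1 and 2 if and only if $K$ is closed and $K\cap[2\tau,\infty)$ is a half-line.*

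We also obtain a classification when the control region holds enough mass.

**Theorem 1.3** (Large mass in the control region). *A set $K\subset(0,\infty)$ equals $\mathcal T$ for some data satisfying Conditions 1 and 2 and $\mu^0(\omega)+\mu^1(\omega)\ge1$ if and only if it is closed in $(0,\infty)$, contains a half-line, and satisfies*
$$a,b,c\in K,\quad a\le b,\quad a\le c\quad\Longrightarrow\quad c+b-a\in K. \tag{2}$$

Rule (2) is the one that defines Arf semigroups [1]. It arises here because the mass that has not met $\omega$ must match the target, as a piece of one word matches a piece of another. That part of the argument is a continuous version of the theory of periods and overlaps of Fine and Wilf [6] and of Guibas and Odlyzko [7, 8]. The delay in Theorem 1.1 and the examples of Theorem 1.2 come from its interaction with the mass balance in $\omega$ identified in [5].

When $\tau_1$ is isolated and no assumption is made on the masses, we do not obtain a full classification.

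### 1.2 Controllability times for irregular control regions

Condition 2 cannot be removed from Theorem 1.1. Without it, only Item (i) remains.

**Theorem 1.4** (Arbitrary connected control regions). *A set $K\subset(0,\infty)$ equals $\mathcal T$ for some data satisfying Condition 1 if and only if it is closed in $(0,\infty)$ and contains a half-line. Every such set occurs with $d=2$, $v=v_\Lambda$ for some $\Lambda$, and bounded densities.*

Section 2 contains the test for controllability at a given time that we use throughout. Theorem 1.1 is proved in Section 3, Theorems 1.2 and 1.3 in Section 4, and Theorem 1.4 in Section 5. An approximation lemma is left to the Appendix.

## 2 Entrance times and controllability

Condition 1 is not needed for the lemmas and the proposition of this section.

### 2.1 Entrance times

For $t\ge0$, set $A_t:=\{t^0\ge t\}$ and $E_t:=\{t^1\ge t\}$. Let $s,t>0$. Since $\omega$ is open, $x\in A_t$ if and only if $\Phi_r(x)\notin\omega$ for all $r\in[0,t]$. It follows that
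$$\Phi_t(A_t)=E_t=\mathbb R^d\setminus\omega^t,\qquad \Phi_s(A_{s+t})=E_s\cap A_t,\qquad \Phi_t(E_s\cap A_t)=E_{s+t}. \tag{3}$$

**Lemma 2.1.** *For $0<t<\infty$, the sets $\{t^0=t\}$ and $\{t^1=t\}$ are negligible. Hence $F$ and $B$ are continuous on $[0,\infty)$, and for $t>0$ we have $\mu^0(A_t)=1-F(t)$ and $\mu^1(E_t)=1-B(t)$.*

*Proof.* For $0<s<t$, the function $t^0$ equals $t-s$ on $\Phi_s(\{t^0=t\})$. These uncountably many sets are disjoint, so one of them is negligible. Since $\Phi_s$ is bi-Lipschitz, so is $\{t^0=t\}$. The same argument applies to $t^1$. ∎

**Lemma 2.2.** *Let $X_t$ be the flow of $v+u$, with $u$ admissible, and let $T>0$. Then $X_T=\Phi_T$ on $A_T$, and $X_T(x)\in\omega^{T-t^0(x)}$ for $x\notin A_T$.*

*Proof.* A curve that avoids $\omega$ is a trajectory of $v$ if and only if it is one of $v+u$. The first claim follows by uniqueness.

Let $t:=t^0(x)<T$, and suppose that $X_T(x)\in E_{T-t}$. By forward and backward uniqueness, the controlled trajectory avoids $\omega$ on $[0,t)$ and on $[t,T]$. It is then a free trajectory, and $x\in A_T$, a contradiction. ∎

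### 2.2 Controllability at a given time

At time $T$, the mass on which no control has acted is
$$\nu_T:=\Phi_T\#(\mu^0|_{A_T}).$$
We define the set of *overlap times* and the *stock* by
$$\mathcal O:=\{T>0:\nu_T=\mu^1|_{E_T}\},\qquad m_T(t):=F(t)+B(T-t)-F(T)\quad(0\le t\le T).$$
Comparing total masses gives $F=B$ on $\mathcal O$. For $T\in\mathcal O$, the stock is the mass that has entered $\omega$ by time $t$, minus the mass that must already have been sent towards the target. Set
$$\mathcal T_s:=\{T\in\mathcal O:\ m_T\ge0\text{ on }[0,T]\}.$$

**Proposition 1.** *(i) If $T\in\mathcal T_s$, then $\mu^1$ is a limit in total variation of states reachable at time $T$. In particular, $\mathcal T_s\subset\mathcal T$.*

*(ii) If $T\in\mathcal T$, then $\nu_T\le\mu^1$. Under Condition 2, $\mathcal T=\mathcal T_s$.*

The proof of Item (ii) follows that of [5, Theorem 1.4 (ii)]. For Item (i) we use the next lemma, proved in the Appendix. We identify absolutely continuous measures with their densities.

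**Lemma 2.3.** *Let $\rho\in C([0,T];L^1(\mathbb R^d))$ be a nonnegative solution of $\partial_t\rho+\nabla\cdot(v\rho)=h$. Assume that $h$ is integrable, vanishes outside $\omega$, and satisfies $\int h(x,t)\,dx=0$ for almost every $t$. Then admissible controls steer $\rho(0)$ arbitrarily close to $\rho(T)$ in $L^1$ at time $T$.*

*Proof of Proposition 1.* **Item (i).** We absorb mass in $\omega$ at a high rate $\lambda$, store it, and emit it at the same rate. Define
$$\rho^-(t):=\Phi_t\#\Big(e^{-\lambda\int_0^t\mathbf 1_\omega\circ\Phi_s\,ds}\,\mu^0\Big),\qquad
\rho^+(t):=\Phi_{t-T}\#\Big(e^{-\lambda\int_0^{T-t}\mathbf 1_\omega\circ\Phi_{-s}\,ds}\,\mu^1|_{\omega^T}\Big).$$
These belong to $C([0,T];L^1)$ and solve $\partial_t\rho^\pm+\nabla\cdot(v\rho^\pm)=\pm\lambda\mathbf 1_\omega\rho^\pm$.

Their total mass $n_\lambda(t):=\int(\rho^-(t)+\rho^+(t))$ is Lipschitz in $t$. As $\lambda\to\infty$, it decreases to
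$$\mu^0(A_t)+\mu^1(E_{T-t}\setminus E_T).$$
Since $F(T)=B(T)$, this limit equals $1$ for $t\in\{0,T\}$, and equals $1-m_T(t)\le1$ for $0<t<T$. Fix $\varepsilon>0$. The compact sets $\{n_\lambda\ge1+\varepsilon\}$ decrease and have empty intersection. Hence $n_\lambda<1+\varepsilon$ on $[0,T]$ for large $\lambda$.

Take a probability density $\varphi\in C_c^\infty(\omega)$ and set
$$\rho(t):=\rho^-(t)+\rho^+(t)+(1+\varepsilon-n_\lambda(t))\varphi\ge0.$$
Its source term is integrable and vanishes outside $\omega$. The source has zero mean because $\rho$ has constant mass. Thus Lemma 2.3 applies.

As $\lambda\to\infty$, we have in $L^1$
$$\rho(0)\to\mu^0+\varepsilon\varphi,\qquad \rho(T)\to\nu_T+\mu^1|_{\omega^T}+\varepsilon\varphi=\mu^1+\varepsilon\varphi.$$
Controlled flows preserve $L^1$ distances between densities, and $\varepsilon$ is arbitrary. This proves Item (i).

**Item (ii).** By Lemma 2.2, every reachable state satisfies
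$$\mu(T)\ge\nu_T,\qquad \mu(T)(\omega^T)\ge F(T),\qquad \mu(T)(\omega^{T-t})\ge F(T)-F(t)\quad(0<t<T).$$
The first inequality passes to weak limits. So do the others, once each $\omega^s$ is replaced by its closure.

Under Condition 2 we have $\mu^1(\overline{\omega^s})=B(s)$. We obtain $m_T\ge0$ on $(0,T)$, hence on $[0,T]$, and also $B(T)\ge F(T)$. Finally, $\nu_T\le\mu^1|_{E_T}$, and these measures have masses $1-F(T)\ge1-B(T)$. So they are equal. ∎

**Remark 1.** For $T>S^*$ we have $T\in\mathcal O$ and $F(T)=1$, and the inequality $m_T\ge0$ is equivalent to $T\ge S$. We thus recover the threshold of [5]. If $S>S^*$, the endpoint $T=S$ belongs to $\mathcal T$. It is listed as non-controllable in [5, Theorem 1.4 (ii)], but the proof there uses $T<S$.

## 3 Rigidity of the set of controllability times

Two overlap times make the entrance functions concave along an arithmetic progression. We use this fact twice: to locate the minimum of the stock, and to compare the stocks for two final times.

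### 3.1 Overlap times

**Lemma 3.1.** *Assume Condition 1. The sets $\mathcal O$ and $\mathcal T_s$ are closed in $(0,\infty)$ and contain $(2S^*,\infty)$. Moreover, let $a<b$ belong to $\mathcal O$, and set $p:=b-a$. Then:*

*(i) If $c\in\mathcal O$ and $c\ge a$, then $c+p\in\mathcal O$.*

*(ii) The functions $s\mapsto F(s+p)-F(s)$ and $s\mapsto B(s+p)-B(s)$ are nonincreasing on $[a,\infty)$.*

*Proof.* By Lemma 2.1, $\nu_T$ and $\mu^1|_{E_T}$ are weakly continuous in $T>0$, and $\min m_T$ is continuous in $T$. This gives closedness.

The open sets $\{t^l<t\}$, $t>0$, cover the compact set $\operatorname{supp}\mu^l$, so $S^*<\infty$. For $T>2S^*$, both $\nu_T$ and $\mu^1|_{E_T}$ vanish, and one of $F(t)$, $B(T-t)$ equals $1$. Hence $T\in\mathcal T_s$.

By (3), every $c\in\mathcal O$ satisfies
$$\nu_{c+p}=\Phi_p\#(\mu^1|_{E_c\cap A_p}). \tag{4}$$
Taking $c=a$ and using $b\in\mathcal O$, we get
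$$\mu^1|_{E_b}=\Phi_p\#(\mu^1|_{E_a\cap A_p}). \tag{5}$$
For $c\ge a$, restrict (5) to $E_{c+p}=\Phi_p(E_c\cap A_p)$ and compare with (4). This gives $\mu^1|_{E_{c+p}}=\nu_{c+p}$, which is Item (i).

For $a\le s<s'$, evaluate (5) on $E_{s+p}\setminus E_{s'+p}$. We find
$$B(s'+p)-B(s+p)=\mu^1\big((E_s\setminus E_{s'})\cap A_p\big)\le B(s')-B(s).$$
This is Item (ii) for $B$. Replacing $(v,\mu^0,\mu^1)$ by $(-v,\mu^1,\mu^0)$ preserves $\mathcal O$ and exchanges $F$ and $B$, which gives it for $F$. ∎

### 3.2 Proof of Theorem 1.1

Set $b_*:=\inf\{b\in\mathcal O:b>\inf\mathcal O\}$. Every accumulation point $z\ge0$ of $\mathcal O$ satisfies $b_*\le z$.

**Proposition 2.** *Assume Condition 1, and let $c\in\mathcal T_s$.*

*(i) If $a<b$ belong to $\mathcal O$ and $c\ge a+b_*$, then $c+b-a\in\mathcal T_s$.*

*(ii) If $z$ is an accumulation point of $\mathcal O$ and $c\ge z+b_*$, then $[c,\infty)\subset\mathcal T_s$. This holds in particular when $c\ge2z$.*

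*Proof.* For Item (i), set $p:=b-a$ and $T:=c+p$. By Lemma 3.1 (i), $T\in\mathcal O$. Let $t$ be the smallest minimizer of $m_T$ on $[0,T]$.

**Item (i), Step 1: the minimum is attained near an endpoint.** Let $a'<b'$ belong to $\mathcal O$, and set $q:=b'-a'$. Suppose that $t\ge b'$ and $T-t\ge b'$. Then $t\pm q\in[0,T]$, and Lemma 3.1 (ii) gives
$$F(t-q)+F(t+q)\le2F(t),\qquad B(T-t-q)+B(T-t+q)\le2B(T-t).$$
Hence $m_T(t-q)+m_T(t+q)\le2m_T(t)$. So $t-q$ is also a minimizer, a contradiction. Taking the infimum over $b'$, we conclude that
$$\min\{t,T-t\}\le b_*.$$

**Item (i), Step 2: comparison of the stocks.** Let $0\le r\le b_*$, so that $a\le c-r\le c$. Since $F=B$ at $c$ and at $T$, Lemma 3.1 (ii) gives
$$\begin{aligned}
m_T(r)-m_c(r)&=[B(c-r+p)-B(c-r)]-[B(c+p)-B(c)]\ge0,\\
m_T(T-r)-m_c(c-r)&=[F(c-r+p)-F(c-r)]-[F(c+p)-F(c)]\ge0.
\end{aligned}$$
As $m_c\ge0$, Step 1 yields $m_T(t)\ge0$. Thus $T\in\mathcal T_s$.

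**Item (ii).** Choose $a_n<b_n$ in $\mathcal O$, both tending to $z$. By Lemma 3.1 (i), $a_n+k(b_n-a_n)\in\mathcal O$ for every integer $k\ge0$. By closedness, $\mathcal O$ contains every positive number of $[z,\infty)$.

The number $a:=c-b_*$ is at least $z$. It is positive, because $z=0$ forces $b_*=0$. We can therefore apply Item (i) with this $a$ and every $b>a$. ∎

*Proof of Theorem 1.1.* By Proposition 1, $\mathcal T=\mathcal T_s\subset\mathcal O$. Hence $b_*\le\tau_2$, and $\alpha$ is an accumulation point of $\mathcal O$. The three items now follow from Lemma 3.1 and Proposition 2. ∎

**Remark 2.** Under Conditions 1 and 2, three times can already force monotonicity. Let $a<b<c$ belong to $\mathcal T$, with $(c-a)/(b-a)$ irrational. Then $\mathcal T\cap[b+c-a+\tau_2,\infty)$ is a half-line.

This follows from Euclid's algorithm, as in the usual proof of the Fine–Wilf theorem. If $z,z+p,z+q\in\mathcal O$ with $0<p<q$, Lemma 3.1 (i) allows us to replace $(z,p,q)$ by $(z+p,p,q-p)$. The sum $z+p+q$ is unchanged, and the process never stops. So $\mathcal O$ has an accumulation point not exceeding $b+c-a$.

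## 4 Construction of crowds with prescribed controllability times

The conditions defining $\mathcal T_s$ are homogeneous in $(\mu^0,\mu^1)$. We therefore build measures of equal positive mass and omit their normalization.

### 4.1 A rotation controlled on a disc

Take $\omega=D$ and $v=v_\Lambda$. Condition 2 holds, so $\mathcal T=\mathcal T_s$. Condition 1 holds for all measures with compact support in $\{|x|<3/2\}$.

A point with polar coordinates $(r,\phi)$ lies in $D$ if and only if $\cos\phi>r-\frac3{4r}$. For $\frac12<r<\frac32$, the time spent outside $D$ during one turn is thus
$$\ell=\Lambda\Big(1-\frac1\pi\arccos\big(r-\tfrac3{4r}\big)\Big).$$
The map $r\mapsto\ell$ is a diffeomorphism onto $(0,\Lambda)$. Let $\theta\in\mathbb R/\Lambda\mathbb Z$ be the time elapsed since leaving $D$. Then $(\ell,\theta)$ are smooth coordinates on the annulus $\frac12<|x|<\frac32$, and $v=\partial_\theta$. The part of the annulus outside $D$ is $\{0\le\theta\le\ell\}$, and there
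$$t^1=\theta,\qquad t^0=\ell-\theta.$$
The flow preserves both $dx$ and $d\ell\,d\theta$.

**Lemma 4.1.** *Let $\tau>0$, and let $F,B:[0,\infty)\to[0,\infty)$ be Lipschitz and nondecreasing. Assume that they coincide on $[\tau,\infty)$ with a concave, eventually constant function $G\in C^{1,1}([\tau,\infty))$, with $G'(\tau)>0$.*

*Then, for large $\Lambda$, they are the entrance functions of two bounded densities of equal mass that satisfy Condition 1 and $[\tau,\infty)\subset\mathcal O$.*

*The densities can be taken smooth if, in addition, $F$ and $B$ are smooth, $F,B,F',B'$ are positive on $[0,\tau]$, and $G$ is affine near $\tau$.*

*Proof.* Set $k:=-G''\ge0$ on $(\tau,\infty)$ and $k:=0$ elsewhere. Choose $\Lambda$ larger than $\max\operatorname{supp}k$. Define $f^0:=F'/G'(\tau)$ and $f^1:=B'/G'(\tau)$ on $[0,\tau)$, and $f^0=f^1:=1$ on $[\tau,\infty)$. Outside $D$, let
$$\mu^0:=k(\ell)f^0(\ell-\theta)\,d\ell\,d\theta,\qquad \mu^1:=k(\ell)f^1(\theta)\,d\ell\,d\theta\qquad(0\le\theta\le\ell). \tag{6}$$
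Add bounded densities with compact support in $D$, of masses $F(0)$ and $B(0)$ respectively.

On $(0,\infty)$, the image of $\mu^0$ under $t^0$ has density
$$f^0(s)\int_s^\infty k(\ell)\,d\ell=f^0(s)\,G'(\max\{s,\tau\})=F'(s).$$
So the entrance function of $\mu^0$ is $F$. In the same way, that of $\mu^1$ is $B$.

For $T\ge\tau$, the measure $\mu^0|_{A_T}$ is $k(\ell)\,d\ell\,d\theta$ on $\{0\le\theta\le\ell-T\}$. The measure $\mu^1|_{E_T}$ has the same expression on $\{T\le\theta\le\ell\}$. Hence $T\in\mathcal O$.

Under the additional assumptions, $k$ is smooth and $f^0,f^1$ extend to smooth nonnegative functions on $\mathbb R$. Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Extend (6) to $-\varepsilon\le\theta\le\ell+\varepsilon$, and multiply it by $\zeta(\theta/\varepsilon)\zeta((\ell-\theta)/\varepsilon)$. For small $\varepsilon$, this gives smooth densities with mass $O(\varepsilon)$ in $D$. Smooth bumps in $D$ bring these masses to $F(0)$ and $B(0)$. ∎

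### 4.2 Proof of Theorem 1.2

For both items, we construct $F,B$ as in Lemma 4.1 with the following properties:

- (a) $F\ne B$ at each point of $(0,\tau)$;
- (b) $\min m_T<0$ for $T\in[\tau,\sigma]\setminus K$;
- (c) $m_T\ge0$ for $T\in[\tau,\sigma]\cap K$.

By (a), $\mathcal O=[\tau,\infty)$. By (b) and (c), $\mathcal T$ and $K$ agree on $(0,\sigma]$. Since $\sigma\ge2\tau$, Proposition 2 (ii) gives $[\sigma,\infty)\subset\mathcal T$. Hence $\mathcal T=K$.

**Item (i), Step 1: the entrance functions.** For $y\in[\tau,2\tau]$, let $y^-\le y\le y^+$ be the nearest points of $K$ on each side. Set
$$e(y):=\min\{y^+-y,\ L(y-y^-)\},$$
where $L\ge1$ is so large that $e(2\tau)=\sigma-2\tau$. The function $e$ is Lipschitz, vanishes exactly on $K\cap[\tau,2\tau]$, and satisfies
$$e(y)\le T-y\qquad\text{for all }T\in K\text{ with }T\ge y. \tag{7}$$
For $M\ge\sigma$, let $g(x):=Mx-x^2/2$ on $[0,M]$, extended by a constant for $x\ge M$. Then
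$$g(x)+g(s)-g(x+s)=xs\qquad(x,s\ge0,\ x+s\le M). \tag{8}$$
Set
$$\gamma:=g(\sigma-\tau)-g(\sigma-2\tau)=g(\tau)-\tau(\sigma-2\tau)>0,$$
and define
$$\begin{cases}F(t):=\gamma,\quad B(t):=g(t)-t\,e(\tau+t)&\text{for }0\le t\le\tau,\\ F(t)=B(t):=\gamma+g(t-\tau)&\text{for }t\ge\tau.\end{cases}$$
The two lines agree at $t=\tau$. For large $M$, the function $B$ increases strictly from $0$ to $\gamma$ on $[0,\tau]$. Thus Lemma 4.1 applies, and (a) holds.

**Item (i), Step 2: the stock.** Let $T\in[\tau,\sigma]$. On $[0,\tau]$ the function $F$ is constant, so $m_T(t)\ge m_T(\tau)$ there. For $t\in[\tau,T]$, write $x:=t-\tau$ and $s:=T-t$. Using (8), we get
$$m_T(t)=\begin{cases}s\,\big(x-e(\tau+s)\big)&\text{if }s\le\tau,\\ x(s-\tau)-\tau(\sigma-T)&\text{if }s>\tau.\end{cases} \tag{9}$$
At $t=\tau$, this equals $-(T-\tau)e(T)$ if $T\le2\tau$, and $-\tau(\sigma-T)$ if $T>2\tau$. In both cases it is negative for $T\notin K$, which proves (b).

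Now let $T\in K$. The first line of (9) is nonnegative by (7), since $x=T-(\tau+s)$. The second line occurs only for $T=\sigma$, and is then nonnegative. This proves (c).

**Item (ii), Step 1: the entrance functions.** Let $C:=K\cap[\tau,2\tau)$. By compactness, there is $t_1\in(0,\tau)$ such that $C-t_1\subset(0,\tau)$. Take smooth nonnegative functions $h_1,h_2$ on $\mathbb R$ whose zero sets are $[\tau,\infty)$ and $C-t_1$ respectively, and set
$$\beta:=\frac{h_1}{h_1+h_2}.$$
Then $0\le\beta\le1$. Moreover, $\beta$ vanishes exactly on $[\tau,\infty)$ and equals $1$ exactly on $C-t_1$. By Taylor's formula at a maximum, there is $L>0$ such that
$$\beta(T-t)\ge1-\min\{1,L(t-t_1)^2\}\qquad(T\in C,\ 0\le t\le T). \tag{10}$$
Choose $\xi\in C_c^\infty(0,\tau)$ with
$$\xi\ge0,\qquad \xi(t_1)=2,\qquad \xi(t)\le2-\min\{1,L(t-t_1)^2\}. \tag{11}$$
A sufficiently narrow bump with a nondegenerate maximum has these properties.

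For $M>0$, let $R$ be the convolution of $t\mapsto\max\{0,1+M(t-\sigma)\}$ with an even nonnegative mollifier supported in $(-1/M,1/M)$. This function is smooth and convex. It vanishes for $t\le\sigma-2/M$, has slope $M$ for $t\ge\sigma$, and satisfies $R(t)<R(\sigma)=1$ for $t<\sigma$. Define
$$G(t):=1+Mt-R(t),\qquad F:=G-\xi,\qquad B:=G+\beta.$$
We take $M$ so large that $R$ vanishes on $[0,\tau+t_1]$ and on $\sigma-\operatorname{supp}\xi$, and that $F',B'>0$ on $[0,\tau]$. The smooth case of Lemma 4.1 then applies. Also $B-F=\beta+\xi>0$ on $(0,\tau)$, which is (a).

**Item (ii), Step 2: the stock.** For $T\ge\tau$, we have
$$m_T(t)=1-\xi(t)+\beta(T-t)+\big[R(T)-R(t)-R(T-t)\big].$$
The bracket is nonnegative, because $R$ is convex and $R(0)=0$.

For $T\in C$, inequalities (10) and (11) give $m_T\ge0$. For $T=\sigma$, the bracket equals $1$ on $\operatorname{supp}\xi$, so $m_\sigma\ge0$ as well. This proves (c).

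Finally, let $T\in[\tau,\sigma)\setminus C$. Then
$$m_T(t_1)\le-1+\beta(T-t_1)+R(T).$$
If $T\le\tau+t_1$, we have $R(T)=0$ and $\beta(T-t_1)<1$. Otherwise, $\beta(T-t_1)=0$ and $R(T)<1$. This proves (b). ∎

**Remark 3.** Theorem 1.2 extends to every dimension $d\ge3$. Take $\omega=D\times(-1,1)^{d-2}$ and $v=(v_\Lambda,0)$, and multiply both densities by the same smooth probability density with compact support in $(-1,1)^{d-2}$. This changes none of $F$, $B$ and $\mathcal O$.

### 4.3 Proof of Theorem 1.3

If $\mu^0(\omega)+\mu^1(\omega)\ge1$, then $m_T\ge F(0)+B(0)-1\ge0$ for every $T$. Hence $\mathcal T=\mathcal O$, and necessity follows from Lemma 3.1.

Conversely, let $K$ have the stated properties, and let $z_*\ge0$ be its least accumulation point. As in the proof of Proposition 2 (ii), $K$ contains every positive number of $[z_*,\infty)$. If $z_*=0$, it suffices to take both measures supported in $D$. Assume now that $z_*>0$, and choose $\Lambda>z_*$. We define densities $\rho^0,\rho^1$, with respect to $dx$, on the arcs $\{0\le\theta<\ell\}$ with $\ell<z_*$. They are zero elsewhere outside $D$.

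**Step 1: construction on one arc.** The set $K\cap(0,\ell)$ is finite. If it is empty, put $\rho^0:=1$ and $\rho^1:=0$ on the arc. Otherwise, list it as $z_0<\dots<z_k$. We build a profile from its shortest overlap, as is done for words in [7]. More precisely, we construct functions $w_j$ on $[0,\ell-z_j)$ such that
$$w_i(\theta)=w_j(\theta)=w_j(\theta+z_i-z_j)\qquad(j\le i\le k,\ 0\le\theta<\ell-z_i). \tag{12}$$

Start from $w_k(\theta):=\theta$. Given $w_{j+1}$, let $p:=z_{j+1}-z_j$ and set
$$w_j(\theta):=\begin{cases}w_{j+1}(\theta)&\text{if }\theta<\ell-z_{j+1},\\ w_{j+1}(\theta-p)&\text{if }\theta\ge p,\\ 0&\text{otherwise.}\end{cases}$$
If the first two ranges intersect, then $z_{j+1}+p<\ell$. By (2), this number is some $z_i$. Then (12), for the indices $j+1$ and $i$, shows that the two formulas agree. Property (12) for $j$ follows from the same property for $j+1$.

Put $\rho^0(\ell,\theta):=w_0(\theta)$ and $\rho^1(\ell,\theta):=w_0(\theta-z_0)$ where these are defined, and zero on the rest of the arc. These are bounded Borel functions of $(\ell,\theta)$.

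**Step 2: the overlap times.** A time $T$ belongs to $\mathcal O$ if and only if
$$\rho^0(\ell,\theta)=\rho^1(\ell,\theta+T)\qquad\text{for almost all }(\ell,\theta)\text{ with }\ell<z_*,\ 0<\theta<\ell-T.$$
This is vacuous for $T\ge z_*$, and follows from (12) for the other $T\in K$.

If $T\notin K$, consider all $\ell>T$ with $[T,\ell]\cap K=\varnothing$. For these, the two sides are either $1$ and $0$, or $\theta$ and $\theta+T-z_k$. So they differ, and $\mathcal O=K$.

Finally, add densities with compact support in $D$, so that the two measures have equal mass and each has at least half of its mass in $D$. This does not change $\mathcal O$, and gives $\mathcal T=K$. ∎

## 5 Irregular control regions

We now prove Theorem 1.4. By Lemma 3.1 and Proposition 1, $\mathcal T$ contains a half-line. It remains to prove closedness and to construct the examples.

**Step 1: $\mathcal T$ is closed.** Let $T_n\in\mathcal T$ tend to $T>0$, and set $\delta_n:=\|v\|_\infty|T_n-T|$. Choose controlled flows $X^n$ such that $X^n_{T_n}\#\mu^0\to\mu^1$ weakly. Define
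$$Y_n(x):=\begin{cases}X^n_{T_n}(x)&\text{if }t^0(x)<\min\{T,T_n\},\\ \Phi_T(x)&\text{otherwise.}\end{cases}$$
For $x\notin A_T$, Lemma 2.2 shows that $Y_n(x)$ is within distance $\delta_n$ of the open set $\omega^{T-t^0(x)}$.

Enumerate the balls with rational center and radius. Let $\pi^n_x$ be the uniform probability on the first one that is contained both in $\omega^{T-t^0(x)}$ and in the ball of radius $\delta_n+1/n$ around $Y_n(x)$. This choice is Borel in $x$. Set
$$\mu^1_n:=\nu_T+\int_{\mathbb R^d\setminus A_T}\pi^n_x\,d\mu^0(x).$$
This probability measure is absolutely continuous and compactly supported. It satisfies
$$\mu^1_n|_{E_T}=\nu_T,\qquad \mu^1_n(\omega^{T-t})\ge F(T)-F(t)\quad(0<t<T).$$
By Proposition 1 (i), it is approximately reachable at time $T$.

The set $\{T\le t^0<T_n\}$ has $\mu^0$-measure at most $|F(T_n)-F(T)|$, which tends to zero. For every other $x$, the mass issued from $x$ has been placed within distance $2\delta_n+1/n$ of $X^n_{T_n}(x)$. Hence $\mu^1_n\to\mu^1$ weakly, and $T\in\mathcal T$.

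**Step 2: the control region.** Let $K$ be closed in $(0,\infty)$ and contain $[b,\infty)$, with $b>0$. As in [2, Example 8], we use a nowhere dense family of orbits of positive measure. Take $v=v_\Lambda$ with $\Lambda>b$, and a compact nowhere dense set $N\subset(b,\Lambda)$ of positive measure. In the coordinates of Section 4.1, define
$$\Gamma:=\{\ell\in N,\ 0\le\theta\le\ell\},\qquad \omega:=\{|x|<3/2\}\setminus\Gamma.$$
The set $\omega$ is open and dense in $\{|x|<3/2\}$. It is connected, since each of its points is joined to $D$ by a circular arc in $\omega$. On $\Gamma$ we still have $t^1=\theta$ and $t^0=\ell-\theta$.

For measures with compact support in $\{|x|<3/2\}$, Condition 1 holds, and we claim that
$$\mathcal T=\{T>0:\nu_T\le\mu^1\}. \tag{13}$$
One inclusion is in Proposition 1 (ii). Conversely, suppose that $\nu_T\le\mu^1$. By density, $\mu^1-\nu_T$ is a weak limit of nonnegative absolutely continuous measures $\eta_n$ with compact support in $\omega$ and mass $F(T)$. The target $\nu_T+\eta_n$ has the overlap property at time $T$, and its stock is $F(t)\ge0$. It is approximately reachable by Proposition 1 (i). This proves (13).

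**Step 3: the densities.** Let $(a_i,b_i)$ be the connected components of $(0,\infty)\setminus K$, and set $\varepsilon_i:=(b_i-a_i)/2$. Choose disjoint Borel sets $N_i\subset N$ of positive measure. On $\Gamma$, take as densities of $\mu^0$ and $\mu^1$ the indicator functions of
$$\bigcup_i\{\ell\in N_i,\ 0<\theta<\varepsilon_i\}\qquad\text{and}\qquad \Gamma\setminus\bigcup_i\{\ell\in N_i,\ a_i+\varepsilon_i<\theta<b_i\}.$$
Add bounded densities with compact support in $D$ to make the masses equal, and normalize.

We have $\ell>b\ge b_i$ on $N$. Therefore $\nu_T\le\mu^1$ fails if and only if $(T,T+\varepsilon_i)$ meets $(a_i+\varepsilon_i,b_i)$ for some $i$. This happens if and only if $a_i<T<b_i$ for some $i$. By (13), $\mathcal T=K$. ∎

## Appendix: Proof of Lemma 2.3

We approximate the source by the divergence of a flux. We then divide this flux by a positive density, as in Moser's method [9].

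Suppose that $\psi\in L^\infty(\omega\times(0,T))$ annihilates $\nabla\cdot j$ for every $j\in C_c^\infty(\omega\times(0,T);\mathbb R^d)$. Then $\nabla_x\psi=0$. Since $\omega$ is connected, $\psi$ depends only on $t$, so it annihilates $h$. By the Hahn–Banach theorem, for each $\varepsilon>0$ there is such a field $j$ with
$$\|h+\nabla\cdot j\|_{L^1}\le\varepsilon.$$

Let $\kappa_\eta\ge0$ be a standard mollifier in $x$. We use the commutator lemma [3, Lemma II.1] in the following form. For $v$ Lipschitz and $f\in L^1(\mathbb R^d)$, the function
$$r_\eta(f):=\nabla\cdot\big(v\,(f*\kappa_\eta)\big)-\big(\nabla\cdot(vf)\big)*\kappa_\eta$$
tends to $0$ in $L^1$ as $\eta\to0$, and $\|r_\eta(f)\|_{L^1}\le C\|f\|_{L^1}$ uniformly in $\eta$.

Take $\chi\in C_c^\infty(\mathbb R^d)$, nonnegative and equal to $1$ on $\omega$. Define
$$\tilde\rho:=\rho*\kappa_\eta+\eta\chi,\qquad u:=j/\tilde\rho\ \text{ in }\omega,\qquad u:=0\ \text{ outside }\omega.$$
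The function $\tilde\rho$ is continuous, has bounded spatial derivatives, and is at least $\eta$ on $\omega$. Since $j$ has compact support, $u$ is admissible. Moreover,
$$\partial_t\tilde\rho+\nabla\cdot((v+u)\tilde\rho)=h*\kappa_\eta+\nabla\cdot j+r_\eta(\rho)+\eta\,\nabla\cdot(\chi v).$$
For small $\eta$, the right-hand side has norm at most $2\varepsilon$ in $L^1(\mathbb R^d\times(0,T))$.

Let $X_t$ be the flow of $v+u$. Push-forwards by this flow preserve $L^1$ norms, so Duhamel's formula gives
$$\|X_T\#\rho(0)-\rho(T)\|_{L^1}\le2\varepsilon+\|\tilde\rho(0)-\rho(0)\|_{L^1}+\|\tilde\rho(T)-\rho(T)\|_{L^1}.$$
The last two terms tend to zero with $\eta$. ∎
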